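# HOW HETEROSCEDASTIC CAN THE NOISE BE? LIMITS OF HISTOGRAM SELECTION ON A RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

Arlot and Massart [AM08] proved that twice the minimal penalty selects a nearly optimal histogram in heteroscedastic regression, provided that the noise level stays away from zero. We determine how far this condition can be weakened for regular partitions with at most about $n/(\ln n)^3$ cells. The design density is bounded above and below, the standardized errors are sub-Gaussian, and the regression function is $\alpha$-Hölder with an oscillation bounded below. The noise variance may vary arbitrarily between $n^{-\gamma}$ and $1$, and oracle inequalities are required to hold uniformly over these distributions.

In dimension one, the inequality of Arlot and Massart persists when $\gamma<\alpha/(1+\alpha)$. When $\gamma>\alpha/(1+\alpha)$, it fails for every nonrandom penalty and every leading constant. What remains possible then depends on the position of $\alpha$ relative to $1/\sqrt2$. Above this value, a new data-driven penalty achieves a leading constant tending to one, with no lower bound on the noise. Below it, every estimator, histogram or not, loses a power of $n$ against the best histogram. When the noise may vanish, we find the exact power lost against the oracle risk. In dimension $k$, the critical smoothness is the positive root of $2\alpha^2+(k-1)\alpha=1$.

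*AMS subject classifications:* Primary 62G08; secondary 62C20.

*Keywords and phrases:* model selection, slope heuristics, heteroscedastic noise, regressogram, oracle inequality, lower bound.

## 1. Introduction

A model selection procedure is *efficient* when its loss is equivalent to the smallest loss among the candidate estimators. The usual way to obtain efficiency is to estimate each risk without bias, as Akaike's FPE does [Aka70]. The slope heuristics of Birgé and Massart [BM07] adds that the corresponding penalty is twice the smallest penalty that prevents overfitting.

Arlot and Massart [AM08] established this principle for histograms, with a random design and a heteroscedastic noise. Their optimal penalty is $2\mathbb E[p_2]$, where $p_2$ is the empirical excess risk inside a model. Two of their assumptions are lower bounds. The bias must not decrease faster than a power of the dimension, and the noise level must exceed a positive constant. They justify the first by the example of non-constant Hölder functions on regular partitions, and they indicate that the second can be relaxed.

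The result was later extended to piecewise polynomials by Saumard [Sau13] and to localized bases by Navarro and Saumard [NS17]; see the survey [Arl19]. The works closest to ours are two papers of Arlot. In [Arl09, Sect. 3.3.2], the uniform lower bound on the noise is replaced by other conditions on the noise level, on which the constants then depend. In [Arl08b], penalties that depend only on the dimension are shown to lose a constant factor under heteroscedasticity, a loss that resampling removes. To our knowledge, it was not known whether heteroscedasticity can defeat unbiased risk estimation itself in this problem, let alone every procedure.

We study this question in the Hölder example of [AM08]. Let the noise variance range over $[n^{-\gamma},1]$. Under the assumptions of Sect. 2, and in dimension one, our results are as follows.

| | $\gamma<\alpha/(1+\alpha)$ | $\gamma>\alpha/(1+\alpha)$ |
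|---|---|---|
| $\alpha>1/\sqrt2$ | $2\mathbb E[p_2]$ is efficient | no nonrandom penalty is efficient, but a data-driven one is |
| $\alpha<1/\sqrt2$ | $2\mathbb E[p_2]$ is efficient | every estimator loses a power of $n$ |

Efficiency is understood uniformly over the class, in line with the non-asymptotic statements of [AM08], and our counterexamples depend on $n$. They can be chosen to satisfy all the assumptions of [AM08, Thm. 1] with fixed constants, except the lower bound on the noise. We do not decide whether efficiency is possible on the boundaries between the regimes of the table.

The framework is set out in Sect. 2 and the theorems are stated in Sect. 3. The new penalty is described in Sect. 4. The proofs are collected in the Appendix.

## 2. Framework

### 2.1. Regression

Let $k\ge1$ and equip $[0,1)^k$ with the supremum norm $|\cdot|$. The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. with law $P$, and
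$$Y_i=s(X_i)+\xi_i,\qquad \xi_i=\sigma(X_i)\epsilon_i .$$
Fix $\kappa\ge4$. For $\alpha\in(0,1]$ and $\tau\in[0,1]$, let $\mathcal P(\alpha,\tau)$ be the set of laws that satisfy the following.

- **(AX)** $X$ has a density on $[0,1)^k$ with values in $[1/\kappa,\kappa]$.
- **(As)** $|s(x)-s(y)|\le\kappa|x-y|^\alpha$ for all $x,y$, and $\sup s-\inf s\ge1/\kappa$.
- **(Aε)** Given $X$, the error $\epsilon$ has mean $0$ and variance $1$, and $\mathbb E[e^{t\epsilon}\mid X]\le e^{\kappa^2t^2/2}$ for all $t\in\mathbb R$.
- **(Aσ)** $\tau\le\sigma(x)\le1$ for all $x$.

No regularity is asked of $\sigma$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and scalar product.

### 2.2. Histograms and penalties

Put $\ell=\lceil\ln n\rceil$ and $\mathcal M_n=\{d\in\mathbb N: 1\le d^k\le n/\ell^3\}$. Let $\Lambda_d$ be the partition of $[0,1)^k$ into $d^k$ half-open cubes of side $1/d$. For a cell $I\in\Lambda_d$, let $N_I$ be the number of design points in $I$ and $\bar Y_I$ the mean of their responses. Set
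$$p_I=\mathbb P(X\in I),\qquad \hat p_I=N_I/n,\qquad \beta_I=\mathbb E[Y\mid X\in I].$$
The best histogram on $\Lambda_d$ is $s_d=\sum_I\beta_I\mathbf 1_I$, and the least-squares estimator is $\hat s_d=\sum_I\bar Y_I\mathbf 1_I$. Define
$$b_d=\|s-s_d\|^2,\qquad p_1(d)=\sum_Ip_I(\bar Y_I-\beta_I)^2,\qquad p_2(d)=\sum_I\hat p_I(\bar Y_I-\beta_I)^2,$$
where empty cells contribute zero to $p_2$. The loss of $\hat s_d$ and the order of magnitude of its risk are
$$L_d=\|s-\hat s_d\|^2=b_d+p_1(d),\qquad R_d=b_d+\frac{d^k}{n}\,\mathbb E[\sigma(X)^2].$$
We set $L_d=\infty$ if a cell is empty. The *oracle loss* is $L^\star=\min_{\mathcal M_n}L_d$ and the *oracle risk* is $R^\star=\min_{\mathcal M_n}R_d$.

A real-valued penalty selects
$$\hat d\in\arg\min_{d\in\mathcal M_n}\mathrm{crit}(d),\qquad \mathrm{crit}(d)=\|Y-\hat s_d\|_n^2+\mathrm{pen}(d). \tag{1}$$
Models having a cell with fewer than two points are discarded. The penalty of [AM08] is
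$$\mathrm{pen}(d)=2\,\mathbb E[p_2(d)]. \tag{2}$$

To estimate (2), split the observations of each cell into the $\lfloor N_I/2\rfloor$ with the smallest indices and the others. Let $\lambda_I,\lambda'_I$ be the proportions of the two halves and $A_I,A'_I$ their mean responses. A cellwise variant of the hold-out and two-fold penalties of [Arl08a, Arl09] is
$$\mathrm{pen}(d)=2\sum_{I\in\Lambda_d}\hat p_I\,\lambda_I\lambda'_I\,(A_I-A'_I)^2 . \tag{3}$$

### 2.3. Critical exponents

Let $\alpha_k$ be the positive solution of
$$k+2\alpha=1+1/\alpha . \tag{4}$$
Thus $\alpha_1=1/\sqrt2$, $\alpha_2=1/2$ and $\alpha_3=(\sqrt3-1)/2$. We also need
$$\gamma_\star=\frac{k\alpha}{1+\alpha},\qquad \rho=\frac{(1+1/\alpha-k-2\alpha)_+}{k(1+2\alpha)} .$$
Note that $\rho>0$ exactly when $\alpha<\alpha_k$.

## 3. Theoretical results

In the upper bounds, the constant $C$ depends only on $k,\alpha,\kappa$ and, when it appears, $\gamma$.

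In the lower bounds, the design is uniform and $\epsilon$ is independent of $X$. The law of $\epsilon$ can be any fixed law that satisfies (Aε) and has a finite Fisher information for translations. The standard Gaussian law is one example. The standardized cosine-squared density is another, and it makes the data uniformly bounded.

### 3.1. The range of validity of the slope penalty

We first extend the oracle inequality of [AM08] to polynomially small noise levels. The argument is classical; the result is included because the next two theorems show that its exponent is exact.

**Theorem 1.** *Assume either that $\tau=n^{-\gamma/2}$ with $0\le\gamma<\gamma_\star$, or that $\tau=0$ and $(k-1)\alpha\ge1$. Let $\hat d$ be given by* (1) *with the penalty* (2) *or* (3). *For every $P\in\mathcal P(\alpha,\tau)$, with probability at least $1-Cn^{-2}$,*
$$L_{\hat d}\le(1+C\ell^{-1/2})\,L^\star .$$

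Beyond $\gamma_\star$, neither another multiplicative factor nor another nonrandom shape can save this inequality.

**Theorem 2.** *Assume $(k-1)\alpha<1$ and $\gamma>\gamma_\star$. There are laws $P^{(n)}\in\mathcal P(\alpha,n^{-\gamma/2})$ under which, for every $C_0\ge1$,*
$$\liminf_{n\to\infty}\ \inf_{\mathrm{pen}}\ \mathbb P\big(L_{\hat d}>C_0L^\star\big)>0 .$$
*The infimum is over all nonrandom penalties, including those that depend on $P^{(n)}$.*

### 3.2. The critical smoothness

Our main lower bound applies to all estimators of $s$.

**Theorem 3.** *Assume $\alpha<\alpha_k$.*

(i) *For every $\gamma>\gamma_\star$ there is $\eta>0$ such that, for $n$ large enough,*
$$\inf_{\tilde s}\ \sup_{P\in\mathcal P(\alpha,n^{-\gamma/2})}\mathbb P\Big(\|\tilde s-s\|^2\ge n^\eta\max(L^\star,R^\star)\Big)\ge\frac15 .$$

(ii) *There is a constant $C$ such that, for $n$ large enough,*
$$\inf_{\tilde s}\ \sup_{P\in\mathcal P(\alpha,0)}\mathbb P\Big(\|\tilde s-s\|^2\ge n^\rho\ell^{-C}\max(L^\star,R^\star)\Big)\ge\frac15 .$$

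*Both bounds remain true if the estimator $\tilde s$ knows $\sigma$ and the laws of $X$ and $\epsilon$.*

On the other side of $\alpha_k$, the lower bound on the noise can be removed entirely.

**Theorem 4.** *Assume $\alpha>\alpha_k$, and let $\hat d$ be given by Algorithm 1 of Sect. 4, which uses only the data. For every $P\in\mathcal P(\alpha,0)$, with probability at least $1-Cn^{-2}$,*
$$L_{\hat d}\le(1+C/\ell)\,L^\star .$$

Finally, the exponent of Theorem 3(ii) is exact when the benchmark is $R^\star$. It is attained by an inflated FPE criterion.

**Theorem 5.** *Let $\alpha\in(0,1]$, and let $\hat d$ be given by* (1) *with $\mathrm{pen}(d)=\ell^2d^kn^{-1}\|Y-\hat s_d\|_n^2$. For every $P\in\mathcal P(\alpha,0)$, with probability at least $1-C/\ell$,*
$$L_{\hat d}\le C(\ell^3+n^\rho)\,R^\star .$$

For instance, when $k=1$ and $\alpha=1/2$, the best leading constant in front of $R^\star$ is $\sqrt n$, up to logarithmic factors.

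### 3.3. Comments

*3.3.1. Origin of the thresholds.* The bias on $\Lambda_d$ is at least of order $d^{-1-1/\alpha}$, and a staircase with steep ramps on the grid attains this order. Hence $nR^\star$ is polynomially large when $\gamma<\gamma_\star$. No single cell then matters, and all the relevant quantities concentrate.

When $\gamma>\gamma_\star$, one noisy cell can dominate the loss. The signal in that cell can only be recovered from its neighbours, with an error of order $d^{-\alpha}$, which weighs $d^{-k-2\alpha}$ in the loss. Equation (4) compares this uncertainty with the smallest possible bias.

*3.3.2. Why expectations no longer suffice.* The loss is close to $b_d+p_2(d)$, whereas the empirical risk is close to $b_d-p_2(d)$ up to a common term. If $p_2$ does not concentrate, a large realization of the noise pushes the oracle towards small models and criterion (1) towards large ones. Opposite fluctuations of this kind are well known in bandwidth selection [HJ92]. In Theorem 2 they affect the loss at first order.

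## 4. A penalty for arbitrary noise levels

The conclusion of [AM08] mentions the random quantity $2p_2(d)$ as a penalty equivalent to (2) under concentration. Here the two differ, and it is the realized value of $p_2(d)$ that must be estimated. Write $[y]_t=\max(-t,\min(y,t))$.

**Algorithm 1.** Let $\underline d=\max(\ell^9,e^{\sqrt\ell})$. For $d<\underline d$, set $\mathrm{pen}(d)=0$. For $d\ge\underline d$, proceed as follows.

1. Let $\hat\nu$ be the $\ell^8$-th largest of the numbers $|A_I-A'_I|$, $I\in\Lambda_d$. Let $\theta$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $\ell^2\hat\nu+\ell d^{-\alpha_k}$.
2. For each $I$, let $t_I$ be a median of $\bar Y_J$ over the $\ell^9$ cells $J$ whose centres are nearest to that of $I$, ties being broken by a fixed rule.
3. Call $I$ *quiet* if $\max(|A_I-t_I|,|A'_I-t_I|)\le\theta/2$, and put
$$Q_I=\begin{cases}\lambda_I\lambda'_I(A_I-A'_I)^2&\text{if $I$ is quiet,}\\[2pt] (\bar Y_I-t_I)^2-[A_I-t_I]_\theta\,[A'_I-t_I]_{\ell\theta}&\text{otherwise.}\end{cases}$$
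4. Set $\mathrm{pen}(d)=2\sum_I\hat p_IQ_I$.

Then select $\hat d$ by (1).

On quiet cells this is the penalty (3). On the other cells, the local median reveals the realized noise. Sorting the cells with the same data creates a bias, which the truncated product removes. The two truncation levels differ on purpose: with equal levels, an asymmetric noise of size $\theta$ could give this product a mean of order $\theta^2$.

The logarithmic powers are chosen to keep the proof short. We make no claim about the behaviour of the algorithm at moderate sample sizes.

## 5. Conclusion

In the framework of Sect. 2, the lower bound on the noise in [AM08] plays two roles. It allows the realized estimation error to be replaced by its expectation, and it keeps the oracle above the accuracy that an estimator can reach. For $\alpha>\alpha_k$, only the first role matters, and a different penalty makes the assumption unnecessary. For $\alpha<\alpha_k$, both guarantees break down at the same exponent $\gamma_\star$, so no procedure is efficient over a range of exponents extending beyond that of the slope penalty. Efficiency at the critical values remains open, as does the case of irregular partitions.

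## APPENDIX: PROOFS

### A.1. Conventions and notations

The positive constants $c,C$ may change from line to line. They depend only on $k,\alpha,\kappa,\gamma$ and, in the lower bounds, on the law of $\epsilon$. We assume throughout that $n$ exceeds such a constant. Smaller $n$ are covered in the upper bounds by enlarging $C$.

A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{-8}$. Each proof uses at most $n^4$ such statements, and we work on their intersection.

Put $e_d=s-s_d$, $\hat b_d=\|e_d\|_n^2$ and $V=\|\xi\|_n^2$. Note that $\|e_d\|_\infty\le\kappa d^{-\alpha}$. In a cell $I$, let $z_I$ be the mean of the $\xi_i$, and let $a_I,a'_I$ be their means over the two halves. Let $\bar e_I,\bar e'_I$ be the means of $e_d(X_i)$ over the two halves. Define
$$E_d=\sum_I\hat p_Iz_I^2,\qquad \nu_I^2=N_I^{-2}\sum_{X_i\in I}\sigma(X_i)^2 .$$
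By Pythagoras' theorem,
$$\|Y-\hat s_d\|_n^2=V+\hat b_d+2\langle\xi,e_d\rangle_n-p_2(d). \tag{5}$$
By (Aε), if the $c_i$ depend only on the design, then w.o.p.
$$\Big|\sum_ic_i\xi_i\Big|\le C\sqrt\ell\,\Big(\sum_ic_i^2\sigma(X_i)^2\Big)^{1/2}. \tag{6}$$
By Bernstein's inequality, a sum $S$ of independent variables with values in $[0,M]$ satisfies w.o.p.
$$|S-\mathbb ES|\le C\big(\sqrt{\ell M\,\mathbb ES}+\ell M\big). \tag{7}$$

The following three lemmas are proved in Sect. A.7.

**Lemma 1.** *Let $J_d$ be the largest jump of $s_d$ between two cells sharing a facet, with $J_1=0$. Then*
$$b_d\ge c\,d^{-1-1/\alpha},\qquad b_d\ge c\,d^{1-k}J_d^{2+1/\alpha}. \tag{8}$$
*Moreover, with $m=\max(d,d')$,*
$$\|s_d-s_{d'}\|_\infty\le kJ_{d'}+Cm^{k/2}\|s_d-s_{d'}\|. \tag{9}$$

**Lemma 2.** *Let $d,d'\in\mathcal M_n$, $I\in\Lambda_d$, and $f\in\{e_d,\ s_d-s_{d'}\}$. Then w.o.p.*
$$|\hat p_I/p_I-1|\le C/\ell, \tag{10}$$
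$$\big|\|f\|_n^2-\|f\|^2\big|\le C\big(\|f\|\,\|f\|_\infty\sqrt{\ell/n}+\|f\|_\infty^2\,\ell/n\big), \tag{11}$$
$$\sum_I\hat p_I(\bar e_I^2+\bar e_I'^2)\le C\ell^{-2}(b_d+\hat b_d). \tag{12}$$
*Consequently,*
$$p_1(d)=(1+O(1/\ell))\,p_2(d),\qquad \big|\sqrt{p_2(d)}-\sqrt{E_d}\big|\le C\ell^{-1}(b_d+\hat b_d)^{1/2}. \tag{13}$$

In particular, $\hat p_I\asymp d^{-k}$ and $N_I\ge c\ell^3$, so no model is discarded.

**Lemma 3.** *Let $W_1,\dots,W_r$ be independent and centred, with variances $w_j^2$ and $\mathbb Ee^{tW_j}\le e^{\kappa^2w_j^2t^2/2}$ for all $t$. Let $w_{(K)}$ be the $K$-th largest $w_j$. Then $\mathbb P(|W_j|\ge w_j/2)\ge c$. Moreover, there is a constant $C_1$ such that, for fixed $t\ge0$, fixed $K\in[C_1\ell,r]$ and fixed reals $c_j$, w.o.p.*

(a) $\sum_j\min(w_j^2,t^2)\le C\sum_jW_j^2+C\ell t^2$;

(b) $Kw_{(K)}^2\le\sum_j\min(w_j^2,w_{(K)}^2)\le C\sum_jW_j^2$;

(c) $|\sum_jc_jW_j|\le C\sqrt\ell\,\max_j|c_j|\,(\sum_jW_j^2)^{1/2}$.

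Given the design, Lemma 3 applies to each of the families $(\xi_i)$, $(z_I)$ and $(a_I-a'_I)$.

*The staircase.* Let $\psi(t)=\min(1,t_+)$. For an integer $g\ge2$, define
$$G_g(x)=\frac1g\sum_{g/2\le j<g}\psi\big(g^{1/\alpha}(x_1-j/g)\big).$$
This function is nondecreasing in $x_1$, vanishes for $x_1\le1/2$, and has supremum at least $1/3$.

It is $\alpha$-Hölder with constant $3$. Indeed, an interval of length $t\le1/g$ overlaps at most two ramps, each contributing at most $t^\alpha$. For $t>1/g$, the increment is at most $t+2/g\le3t$.

Replacing each ramp by a jump at $j/g$ gives a histogram on $\Lambda_{qg}$ for every integer $q\ge1$. Under the uniform design, its squared distance to $G_g$ is at most $g^{-1-1/\alpha}$.

### A.2. Proof of Theorem 1

We first check that $nR_d\ge c\ell^3$ for all $d\in\mathcal M_n$. If $(k-1)\alpha\ge1$, then (8) gives $b_d\ge cd^{-k}\ge c\ell^3/n$. If $\gamma<\gamma_\star$, choose $u\in(\gamma/k,\alpha/(1+\alpha))$. We have
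$$nR_d\ge cnd^{-1-1/\alpha}+n^{-\gamma}d^k .$$
The first term exceeds a positive power of $n$ when $d\le n^u$, and the second does when $d>n^u$.

Let
$$v_d=\frac1n\sum_I\mathrm{Var}(Y\mid X\in I)\asymp\frac{d^k}{n}\big(\mathbb E[\sigma(X)^2]+b_d\big),$$
so that $b_d+v_d\asymp R_d$. Condition on the cells of $\Lambda_d$ to which the observations belong. Each of the variables
$$N_I(\bar Y_I-\beta_I)^2\quad\text{and}\quad N_I\lambda_I\lambda'_I(A_I-A'_I)^2$$
has mean $\mathrm{Var}(Y\mid X\in I)$ and is the square of a sub-Gaussian variable with bounded parameter. Different cells are independent. Since a cell is empty with probability at most $e^{-c\ell^3}$,
$$(1-n^{-1})\,v_d\le\mathbb E[p_2(d)]\le v_d\le CR_d . \tag{14}$$
This bound holds for every $P\in\mathcal P(\alpha,0)$.

Truncating the above variables at $C\ell$ leaves them unchanged w.o.p. and changes their means by at most $n^{-8}$. Hence (7) gives, for both penalties,
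$$|p_2(d)-v_d|+|\mathrm{pen}(d)-2v_d|\le C\big(\ell\sqrt{v_d/n}+\ell^2/n\big)\le C\ell^{-1/2}R_d .$$
By (11) and (6), both $|\hat b_d-b_d|$ and $|\langle\xi,e_d\rangle_n|$ are at most $CR_d/\ell$. By (5) and (13), both $\mathrm{crit}(d)-V$ and $L_d$ therefore equal $(1+O(\ell^{-1/2}))(b_d+v_d)$, uniformly in $d$. The theorem follows. □

### A.3. Proof of Theorem 2

*The distribution.* Let $\tau=n^{-\gamma/2}$ and $g=\lfloor n^u\rfloor$, with $u$ slightly larger than $\alpha/(1+\alpha)$.

- If $\alpha<1$, take $h^2=\ell g^{1-1/\alpha}$ and $s(x)=G_g(x)+hx_1$.
- If $\alpha=1$, take $h=1$ and $s(x)=x_1$.

In both cases (As) holds. Put $\omega=h^2/g^2=n^{-u(1+1/\alpha)+o(1)}$. Since $\gamma_\star<\min(1,\gamma)$, we can choose $u$ so that
$$n\omega\le n^{-c},\qquad g^k\le n^{1-c},\qquad \frac{\tau^2g^k}{n}\le n^{-c}\omega,\qquad \frac{1}{ng^2}\le n^{-c}\omega . \tag{15}$$
Let $U=[0,1/(\ell g))^k$, which is a cell of $\Lambda_{\ell g}$. Take $\sigma^2=n\omega\ell^k$ on $U$ and $\sigma=\tau$ elsewhere. By (15), (Aσ) holds. The expected number of points in $U$ tends to infinity, so by Lyapunov's theorem
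$$Z=\frac{g^{k/2}}{n\sqrt\omega}\sum_{X_i\in U}\xi_i$$
converges in law to $\mathcal N(0,1)$.

Two nondecreasing functions of $x_1$ have a nonnegative covariance on every cell. This gives the first bound below. The second follows from the approximation of $G_g$, for fixed $q$ and large $n$:
$$b_d\ge\frac{h^2}{12d^2}=\frac{\omega g^2}{12d^2},\qquad b_{qg}\le\frac{2\omega}{\ell}+\frac{\omega}{6q^2}\le\frac{\omega}{q^2}. \tag{16}$$

*The empirical risk.* Let $\mathcal D=\{d\in\mathcal M_n:b_d\le\ell\omega\}$. All the estimates that follow are uniform over $\mathcal D$, on an event $\Omega$ whose probability tends to one and which does not depend on the penalty.

For $d\in\mathcal D$, (16) gives $d\ge g/\sqrt{12\ell}$, so $\|e_d\|_\infty\le C\sqrt\ell/g$. Then (11) and (15) give $\hat b_d=b_d+o(\omega)$.

The cells meeting $U$ lie in $\{x_1<1/2\}$, so $|e_d|\le h/d\le\sqrt{12b_d}$ on $U$. By (6) and (10),
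$$\langle\xi,e_d\rangle_n^2\le C\ell^2\omega\,(\omega g^{-k}+\tau^2/n)=o(\omega^2).$$
Therefore
$$\mathrm{crit}(d)=V+b_d-p_2(d)+\mathrm{pen}(d)+o(\omega). \tag{17}$$

*The estimation error.* By (13), $\sqrt{p_2(d)}=\sqrt{E_d}+o(\sqrt\omega)$. If $d\le\ell g$, then $U$ lies in a single cell. By (6), the noise outside $U$ changes $\sqrt{E_d}$ by at most $C(\ell\tau^2d^k/n)^{1/2}=o(\sqrt\omega)$. Thus
$$\sqrt{p_2(d)}=(1+o(1))\,|Z|\sqrt\omega\,(d/g)^{k/2}+o(\sqrt\omega)\qquad(d\le\ell g). \tag{18}$$
If $d>\ell g$, the cells meeting $U$ form a cube $U_d$ containing $N\le Cn(\ell g)^{-k}$ points. The Cauchy–Schwarz inequality and (6) give
$$\sqrt{E_d}\ge\frac{|\sum_{X_i\in U_d}\xi_i|}{\sqrt{nN}}\ge c|Z|\sqrt\omega\,\ell^{k/2}-o(\sqrt\omega). \tag{19}$$

*Two incompatible events.* Fix a large integer $q$ and let
$$\Omega_1=\Omega\cap\{|Z|\le q^{-1-k/2}\},\qquad \Omega_2=\Omega\cap\{1\le|Z|\le2\}.$$
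Both probabilities have positive limits. By (16) and (18), for large $n$,
$$L^\star\le L_{qg}\le C\omega/q^2\ \text{ on }\Omega_1,\qquad L^\star\le L_g\le C\omega\ \text{ on }\Omega_2,$$
with $C$ independent of $q$.

Suppose that, for $j=1,2$, some sample in $\Omega_j$ leads to a selected model $d_j$ with $L_{d_j}\le C_0L^\star$. Then $d_1,d_2\in\mathcal D$, and (16) gives $d_1/g\ge cq/\sqrt{C_0}$.

Write $p_2^{(j)}$ for $p_2$ computed on sample $j$. The model $d_1$ is preferred to $d_2$ on the first sample, and conversely on the second. Add these two inequalities and use (17). The biases and the penalties cancel, leaving
$$p_2^{(2)}(d_1)\le p_2^{(1)}(d_1)+p_2^{(2)}(d_2)+o(\omega)\le CC_0\,\omega .$$
On the other hand, (18) and (19) give
$$p_2^{(2)}(d_1)\ge c\,\omega\min\big(q/\sqrt{C_0},\ \ell\big)^k-o(\omega).$$
This is a contradiction if $q$ is large enough in terms of $C_0$. So, for every penalty, $L_{\hat d}>C_0L^\star$ on the whole of $\Omega_1$ or on the whole of $\Omega_2$. □

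### A.4. Proof of Theorem 3

We use Le Cam's two-point method [Tsy09, Chap. 2]. The two functions share a staircase that fits two grids, and they differ by a small plateau that fits only one of the grids.

*The two functions.* For integers $g,q\ge2$, put
$$d_0=qg,\qquad d_1=(q+1)g,\qquad \delta=\frac1{d_0}-\frac1{d_1}=\frac1{(q+1)d_0}.$$
For $0<w\le\delta/2$ and $0<h\le w^\alpha$, define
$$s^{(j)}(x)=G_g(x)+h\,\psi\Big(\frac{1/d_j-|x|}{w}\Big),\qquad j=0,1 .$$
The second term is $\alpha$-Hölder with constant $1$ and vanishes for $x_1\ge1/2$, so (As) holds.

The two functions agree outside the shell
$$U=\{1/d_1-w\le|x|<1/d_0\},$$
whose volume is $|U|\asymp\delta d_0^{1-k}\asymp1/(qd_0^k)$. Their difference lies in $[0,h]$, and it equals $h$ when $1/d_1\le|x|\le1/d_0-w$. Hence
$$\Delta:=\|s^{(0)}-s^{(1)}\|^2\asymp h^2\delta d_0^{1-k}.$$
Approximating the plateau of $s^{(j)}$ by $h\mathbf 1_{|x|<1/d_j}$ shows that, under $s^{(j)}$,
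$$b_{d_j}\le C\big(g^{-1-1/\alpha}+h^2wd_0^{1-k}\big)\le C\big(g^{-1-1/\alpha}+\Delta w/\delta\big). \tag{20}$$

Suppose that $d_1\in\mathcal M_n$ and that the laws of the two samples are within total variation distance $1/2$. Then any estimator satisfies $\|\tilde s-s^{(j)}\|^2\ge\Delta/4$ with probability at least $1/4$ under one of the two hypotheses $j$. Under that hypothesis, (13), (14) and Markov's inequality give $L_{d_j}\le\ell R_{d_j}$ with probability tending to one. So, with probability at least $1/5$,
$$\frac{\|\tilde s-s^{(j)}\|^2}{\max(L^\star,R^\star)}\ge\frac{\Delta}{4\ell R_{d_j}} . \tag{21}$$

*Proof of* (i). The condition $\alpha<\alpha_k$ is equivalent to $\alpha/(1+\alpha)<1/(k+2\alpha)$. We can therefore choose
$$\frac{\alpha}{1+\alpha}<u<\min\Big(\frac\gamma k,\ \frac1{k+2\alpha}\Big).$$
For small $y>0$ and $c_0>0$, take
$$g=\lfloor n^u\rfloor,\qquad q=\lfloor n^y\rfloor,\qquad w=\delta/q,\qquad h^2=c_0\,qd_0^k/n .$$
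Then $\Delta\asymp c_0/n$. Moreover, $h^2\asymp n^{ku-1+(k+1)y}$ and $w^{2\alpha}\asymp n^{-2\alpha u-6\alpha y}$. For $y$ small enough, we thus have $h\le w^\alpha$ and $d_1\in\mathcal M_n$.

Under both hypotheses, let $\sigma=1$ on $U$ and $\sigma=n^{-\gamma/2}$ elsewhere. Since $\epsilon$ has a finite Fisher information, the squared Hellinger distance between the two laws of one observation is at most $C\Delta$. The total variation distance between the samples is then at most $C\sqrt{n\Delta}$, which is at most $1/2$ for $c_0$ small enough.

The shell fills only a fraction of order $1/q$ of a cell, so its noise costs the histogram little. Indeed, by (20),
$$R_{d_j}\le C\Big(g^{-1-1/\alpha}+\frac\Delta q+\frac{d_0^k|U|}n+\frac{d_0^k\,n^{-\gamma}}n\Big)\le\frac C{nq},$$
provided that $y<u(1+1/\alpha)-1$ and $(k+1)y<\gamma-ku$. Now (21) gives the result with $\eta=y/2$.

*Proof of* (ii). Take $\sigma\equiv0$ and
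$$q=\ell^4,\qquad g=\Big\lfloor\frac{(n/\ell^3)^{1/k}}{q+1}\Big\rfloor,\qquad w^{1+2\alpha}=g^{-1-1/\alpha}d_0^{k-1},\qquad h=w^\alpha .$$
Then $d_1\in\mathcal M_n$ and $n|U|\le C/\ell$. The two samples coincide when no design point falls in $U$, so their total variation distance tends to zero.

Up to powers of $\ell$, the ratio $\delta/w$ is $n$ to the power
$$-\frac1k+\frac{2+1/\alpha-k}{k(1+2\alpha)}=\rho>0 .$$
In particular $w\le\delta/2$. Our choice of $w$ makes $g^{-1-1/\alpha}=h^2wd_0^{1-k}$, so (20) gives $R_{d_j}\le C\Delta w/\delta$. We conclude by (21). □

### A.5. Proof of Theorem 4

Put $M_d=b_d+E_d$. Every positive power of $\underline d$ eventually exceeds every power of $\ell$. Since $\alpha>\alpha_k$, (4) and (8) give, for $d\ge\underline d$,
$$\ell^{20}d^{-\alpha}\le d^{-\alpha_k},\qquad \ell^{20}d^{-k-2\alpha_k}\le b_d . \tag{22}$$
For $d<\underline d$, (8) gives $b_d\ge n^{-o(1)}$. In both cases, (11) yields $\hat b_d=(1+O(1/\ell))b_d$. Then, by (13),
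$$p_2(d)=E_d+O(M_d/\ell),\qquad L_d=(1+O(1/\ell))\,M_d . \tag{23}$$
We shall prove that, for all $d,d'\in\mathcal M_n$,
$$|\mathrm{pen}(d)-2E_d|\le CM_d/\ell, \tag{24}$$
$$|\langle\xi,s_d-s_{d'}\rangle_n|\le C(M_d+M_{d'})/\ell . \tag{25}$$
Together with (5) and (23), these bounds give
$$\mathrm{crit}(d)-\mathrm{crit}(d')=L_d-L_{d'}+O\big((L_d+L_{d'})/\ell\big).$$
Taking $d=\hat d$ and $d'$ a minimizer of the loss then proves the theorem.

If $d<\underline d$, (6) gives $E_d\le C\ell d^k/n$ and $|\langle\xi,s_d-s_{d'}\rangle_n|\le C\sqrt{\ell/n}$ for every $d'$. Both are at most $b_d/\ell$. We may therefore assume from now on that $d,d'\ge\underline d$. We condition on a design that satisfies (10)–(12).

*Step 1: the threshold is not too large.* Let $K=\ell^8$ and $K'=\lfloor\ell^9/3\rfloor$, and let $\nu_{(j)}$ be the $j$-th largest $\nu_I$. By (6),
$$\max(|a_I|,|a'_I|,|z_I|)\le C\sqrt\ell\,\nu_I\quad\text{for all }I. \tag{26}$$
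The variance of $a_I-a'_I$ is at least $\nu_I^2$. By the first assertion of Lemma 3 and (7), w.o.p. at least $K$ of the $K'$ cells with the largest $\nu_I$ satisfy $|a_I-a'_I|\ge\nu_I/2$. Since $A_I-A'_I$ differs from $a_I-a'_I$ by at most $\kappa d^{-\alpha}$,
$$\tfrac12\nu_{(K')}-\kappa d^{-\alpha}\le\hat\nu\le C\sqrt\ell\,\nu_{(K)}+\kappa d^{-\alpha}. \tag{27}$$
In particular $\theta\in[1/n,n]$. Lemma 3(b), applied to $(z_I)$, gives
$$Kd^{-k}\nu_{(K)}^2\le d^{-k}\sum_I\min(\nu_I^2,\nu_{(K)}^2)\le CE_d . \tag{28}$$
Combining (22), (27) and (28), we get
$$d^{-k}\theta^2\le C\big(\ell^5d^{-k}\nu_{(K)}^2+\ell^2d^{-k-2\alpha_k}\big)\le C\ell^{-3}M_d . \tag{29}$$

*Step 2: the local medians are accurate.* Among the $\ell^9$ cells $J$ that define $t_I$, more than half satisfy $\nu_J\le\nu_{(K')}$. All of them lie within distance $C\ell^9/d$ of $I$. By (26), (27) and (22), for every $x\in I$,
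$$|t_I-s(x)|\le C\sqrt\ell\,\nu_{(K')}+C(\ell^9/d)^\alpha\le C\sqrt\ell\,\hat\nu+d^{-\alpha_k}\le\theta/\ell . \tag{30}$$

*Step 3: a deterministic bound in each cell.* Let $m_I=\min(a_I^2+a_I'^2,\ \ell^2\theta^2)$. We claim that
$$\big|Q_I-z_I^2+[a_I]_\theta[a'_I]_{\ell\theta}\big|\le\frac C\ell\,(z_I^2+m_I)+C\ell\,(\bar e_I-\bar e'_I)^2 . \tag{31}$$
We drop the index $I$. By (30),
$$A-t=a+r,\qquad A'-t=a'+r',\qquad \bar Y-t=z+r'',$$
where $|r|,|r'|,|r''|\le\theta/\ell$.

If the cell is quiet, then $|a|,|a'|\le\theta$. The truncations have no effect and $m=a^2+a'^2$. Since $z=\lambda a+\lambda'a'$ and $\lambda+\lambda'=1$,
$$\lambda\lambda'(a-a')^2-z^2+aa'=(\lambda'-\lambda)(\lambda a^2-\lambda'a'^2)+(\lambda-\lambda')^2aa' .$$
This is $O(m/\ell)$, because $|\lambda-\lambda'|\le1/N_I$. Replacing $a-a'$ by $A-A'=a-a'+\bar e-\bar e'$ adds an error of at most $Cm/\ell+C\ell(\bar e-\bar e')^2$. So (31) holds.

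If the cell is not quiet, then $\max(|a|,|a'|)\ge\theta/4$, so $\theta^2\le16m$. Hence
$$|(z+r'')^2-z^2|\le2|z|\theta/\ell+\theta^2/\ell^2\le C(z^2+m)/\ell .$$
Truncation is $1$-Lipschitz, so
$$\big|[a+r]_\theta[a'+r']_{\ell\theta}-[a]_\theta[a']_{\ell\theta}\big|\le\theta|r'|+|r|\sqrt m\le Cm/\ell .$$
Again (31) holds.

*Step 4: summation over the cells.* Fix a nonrandom $t>0$ and put $S(t)=\sum_I\min(\nu_I^2,\ell^2t^2)$. By Lemma 3(a) and (7), w.o.p.
$$S(t)\le C\sum_Iz_I^2+C\ell^3t^2,\qquad \sum_I\min(a_I^2+a_I'^2,\ell^2t^2)\le CS(t)+C\ell^3t^2 . \tag{32}$$
Since $a'_I$ is centred,
$$\big|\mathbb E[a'_I]_{\ell t}\big|\le\min\Big(\ell t,\ \frac{\mathbb Ea_I'^2}{\ell t}\Big)\le\frac{C\min(\nu_I^2,\ell^2t^2)}{\ell t}.$$
The variables $a_I$ and $a'_I$ are independent. The product $[a_I]_t[a'_I]_{\ell t}$ therefore has the following properties:

- its mean is at most $C\ell^{-1}\min(\nu_I^2,\ell^2t^2)$ in absolute value;
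- its second moment is at most $Ct^2\min(\nu_I^2,\ell^2t^2)$;
- it is bounded by $\ell t^2$.

Bernstein's inequality gives, w.o.p.,
$$\Big|\sum_I\hat p_I[a_I]_t[a'_I]_{\ell t}\Big|\le Cd^{-k}\Big(\frac{S(t)}\ell+t\sqrt{\ell S(t)}+\ell^2t^2\Big)\le Cd^{-k}\Big(\frac{S(t)}\ell+\ell^2t^2\Big). \tag{33}$$
We impose (32) and (33) for all powers of two in $[1/n,n]$, so that they hold at $t=\theta$. By (29) and (32), both $d^{-k}S(\theta)$ and $\sum_I\hat p_Im_I$ are at most $CM_d$. The right-hand side of (33) is then at most $CM_d/\ell$. Multiplying (31) by $\hat p_I$, summing and using (12), we obtain (24).

*Step 5: the linear term.* Let $d\le d'$. In each of $\Lambda_d$ and $\Lambda_{d'}$, mark the $K$ cells with the largest $\nu_I$. Each connected component of the union of the closures of all marked cells has diameter at most $2K/d$.

Let $\varphi$ be equal to $s$ outside this union. On each component, let it be constant and equal to one of the values of $s$ there. This function depends only on the design. For $m\in\{d,d'\}$, (22) gives
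$$\|s_m-\varphi\|_\infty\le C(K/d)^\alpha\le d^{-\alpha_k}.$$
On each marked cell of $\Lambda_m$, the function $s_m-\varphi$ is constant. These cells therefore contribute to $|\langle\xi,s_m-\varphi\rangle_n|$ at most
$$d^{-\alpha_k}\sum_{I\text{ marked}}\hat p_I|z_I|\le Cd^{-\alpha_k}\sqrt{Km^{-k}E_m}.$$
By (6), and by (28) applied to $\Lambda_m$, the other cells contribute at most
$$C\sqrt\ell\,d^{-\alpha_k}\Big(\sum_{I\text{ unmarked}}\hat p_I^2\nu_I^2\Big)^{1/2}\le Cd^{-\alpha_k}\sqrt{\ell m^{-k}E_m}.$$
The function $\varphi$ cancels in the difference $s_d-s_{d'}$. Using (22), we get
$$|\langle\xi,s_d-s_{d'}\rangle_n|\le C\ell^4d^{-\alpha_k-k/2}\big(\sqrt{E_d}+\sqrt{E_{d'}}\big)\le C\ell^{-6}\sqrt{b_d}\,\big(\sqrt{E_d}+\sqrt{E_{d'}}\big).$$
This implies (25). □

### A.6. Proof of Theorem 5

Put $\pi_d=\ell^2Vd^k/n$. Lemma 3(c), applied in each cell, gives $E_d\le C\pi_d/\ell\le V/2$.

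The residual $Y-\hat s_d$ is the sum of the residuals of $\xi$ and of $e_d$ after cellwise averaging. Their squared empirical norms are respectively $V-E_d$ and at most $\hat b_d$. Since $\ell^2d^k/n\le1/\ell$, it follows that
$$\pi_d/4-\hat b_d/\ell\le\mathrm{pen}(d)\le2\pi_d+2\hat b_d/\ell . \tag{34}$$

Now let $d=\hat d$, and let $d_*$ be a nonrandom minimizer of $R_d$. Put $m=\max(d,d_*)$, $f=s_d-s_{d_*}$ and
$$T=b_d+\hat b_d+\pi_d,\qquad T_*=b_{d_*}+\hat b_{d_*}+\pi_{d_*}+d_*^{-k}J_{d_*}^2 .$$
By (13), $p_2(d)\le CT/\ell$. By (9),
$$m^{-k}\|f\|_\infty^2\le C(T+T_*). \tag{35}$$
Lemma 3(c), imposed for all pairs of models, then gives
$$|\langle\xi,f\rangle_n|\le C\|f\|_\infty\sqrt{\ell V/n}=C\big(m^{-k}\|f\|_\infty^2\,\pi_m/\ell\big)^{1/2}\le C(T+T_*)/\sqrt\ell .$$
Inserting these bounds, (5) and (34) into $\mathrm{crit}(d)\le\mathrm{crit}(d_*)$, we obtain
$$\hat b_d+\pi_d\le CT_*+CT/\sqrt\ell .$$
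Next, (11) gives $\|f\|^2\le2\|f\|_n^2+C\ell\|f\|_\infty^2/n$. With (35) and $m^k\le n/\ell^3$, this yields
$$b_d\le2b_{d_*}+2\|f\|^2\le C(T_*+\hat b_d)+CT/\ell^2 .$$
The last two displays imply $T\le CT_*$, and hence $L_d\le CT_*$.

It remains to bound $T_*$. Since $\mathbb E[\hat b_{d_*}+\pi_{d_*}]\le\ell^2R^\star$, we have $\hat b_{d_*}+\pi_{d_*}\le\ell^3R^\star$ with probability at least $1-1/\ell$. Finally, the two bounds in (8) give
$$d_*^{-k}J_{d_*}^2\le Cb_{d_*}\,d_*^{-1}\big(d_*^{k-1}b_{d_*}\big)^{-1/(1+2\alpha)}\le Cb_{d_*}\,d_*^{k\rho}\le Cn^\rho R^\star .\qquad\square$$

### A.7. Proofs of the lemmas

*Proof of Lemma 1.* The polynomial lower bound on the bias of Hölder functions is due to Arlot [Arl07, Sect. 8.10]. We give a proof that also controls the jumps.

Let $F$ be an interior facet of $\Lambda_d$, and let $J_F\le\kappa(2/d)^\alpha$ be the absolute jump of $s_d$ across it. At each $y\in F$, the value $s(y)$ differs by at least $J_F/2$ from one of the two adjacent values of $s_d$. On that side, $|e_d|\ge J_F/4$ along the normal segment from $y$ of length $(J_F/4\kappa)^{1/\alpha}\le1/(2d)$. Almost every point lies on at most $k$ such segments. Hence
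$$b_d\ge c\,d^{1-k}\sum_FJ_F^{2+1/\alpha}, \tag{36}$$
which gives the second bound in (8).

By (As), $\iint|s(x)-s(y)|\,dx\,dy\ge c$. Changing one coordinate at a time in $s_d(x)-s_d(y)$, we also have
$$\iint|s(x)-s(y)|\,dx\,dy\le2\sqrt{\kappa b_d}+d^{1-k}\sum_FJ_F .$$
So either $b_d\ge c$, or $\sum_FJ_F\ge cd^{k-1}$. There are at most $kd^k$ facets, so in the second case Jensen's inequality and (36) give $b_d\ge cd^{-1-1/\alpha}$.

For (9), fix $x$ and choose a half-open cube $B$ of side $1/m$ that contains $x$ and lies in a cell of $\Lambda_d$. On $B$, the function $s_d$ is constant, and $s_{d'}$ varies by at most $kJ_{d'}$. The mean of $|s_d-s_{d'}|$ over $B$ is at most $Cm^{k/2}\|s_d-s_{d'}\|$. This proves (9). □

*Proof of Lemma 2.* Inequalities (10) and (11) follow from (7), since $np_I\ge\ell^3/\kappa$.

For (12) we use a standard symmetrization of self-normalized sums, as in [GGM97]. Let $Z_i$ be independent and centred, and put $B^2=\sum\mathbb EZ_i^2$ and $H^2=\sum Z_i^2$. Then
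$$\mathbb P\Big(\Big|\sum Z_i\Big|>2B+x(H+2B)\Big)\le4e^{-x^2/2}. \tag{37}$$
Indeed, with probability at least $1/2$, an independent copy satisfies $|\sum Z'_i|\le2B$ and $\sum Z_i'^2\le4B^2$. If the event in (37) also occurs, then
$$\Big|\sum(Z_i-Z'_i)\Big|>x\Big(\sum(Z_i-Z'_i)^2\Big)^{1/2}.$$
By Hoeffding's inequality for the signs of the $Z_i-Z'_i$, this has probability at most $2e^{-x^2/2}$.

Given the cells to which the observations belong, the $e_d(X_i)$ are independent and centred. Apply (37) with $x=C\sqrt\ell$ in each half of each cell:
$$\hat p_I(\bar e_I^2+\bar e_I'^2)\le\frac{C\ell}{N_I}\Big(\frac1n\sum_{X_i\in I}e_d(X_i)^2+\hat p_I\,\mathbb E[e_d(X)^2\mid X\in I]\Big).$$
Summing over $I$ and using (10) gives (12).

The first part of (13) follows from (10). The second follows from (12), the triangle inequality and the identity $\bar Y_I-\beta_I=z_I+\lambda_I\bar e_I+\lambda'_I\bar e'_I$. □

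*Proof of Lemma 3.* We have $\mathbb EW_j^4\le Cw_j^4$, so the Paley–Zygmund inequality gives $\mathbb P(|W_j|\ge w_j/2)\ge c$.

The variable $\min(W_j^2,t^2)$ lies in $[0,t^2]$, and its mean is therefore at least $c\min(w_j^2,t^2)$. So (7) gives (a).

For $t=w_{(K)}$, the left-hand side of (a) is at least $Kt^2$. It absorbs the term $C\ell t^2$ when $C_1$ is large enough, which gives (b).

For (c), take $K=\lceil C_1\ell\rceil$. If $r\le K$, the Cauchy–Schwarz inequality suffices. Otherwise, apply it to the $K$ variables with the largest variances. By the sub-Gaussian bound, the remaining sum is w.o.p. at most
$$C\sqrt\ell\,\max_j|c_j|\,\Big(\sum_j\min(w_j^2,w_{(K)}^2)\Big)^{1/2},$$
and (b) concludes the proof. □
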